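# OVERTAKING OPTIMAL SOLUTIONS OF PERIODIC CONTROL PROBLEMS WITHOUT DECAY OF THE COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinite horizon control problems which are periodic in the state and satisfy a bounded time reachability condition. In the existence theorem of Leizarowitz and Zaslavski we replace the decay of the cost by the vanishing of a barrier constant. Under a standard closure hypothesis, this condition is necessary and sufficient for their conclusion to hold for every perturbation of the cost by a continuous potential that vanishes at infinite time. We evaluate the condition for autonomous Tonelli integrands and verify it for a class of volume preserving systems with undiscounted control cost.

*2020 Mathematics Subject Classification.* 49J15, 37J51, 93B05.

*Key words and phrases.* Infinite horizon, overtaking optimality, periodic integrand, Peierls barrier.

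## 1. Introduction

In models of economic growth [8] and of one-dimensional crystals [1], the total cost of an infinite trajectory usually diverges, so trajectories are compared through their costs on long finite intervals. Existence theorems for such problems rest on three main kinds of hypotheses:

- convexity or a turnpike property [3, 19, 21];
- a one-sided uniform bound on the tails of the cost integral [2, 6];
- controllability together with decay of the integrand, which need not be summable [12, 13].

For related discrete time problems in compact metric spaces see [20].

Our starting point is the main result of Leizarowitz and Zaslavski [13, Theorem 5.2], which is of the third kind. They treat a system which is periodic in the state and controllable in unit time. They assume that the integrand $f_0(z,u,t)$ tends to zero as $t\to\infty$, uniformly for bounded $u$, and obtain a trajectory whose cost on $[0,T]$ exceeds the least possible cost by $o(1)$. The decay assumption excludes even the integrand $|u|^2+h(z,t)$ with $h\to0$.

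Here we remove that assumption and determine what takes its place. To a state-periodic problem with bounded time reachability we attach two constants $0\le\alpha\le\beta$, which measure the cost of passing slowly from one trajectory to another. If the problems on unit intervals have solutions and lower semicontinuous values, then $\alpha$ bounds the best possible overtaking error, and $\beta$ bounds the best possible asymptotic error relative to the finite horizon optimum. The hypotheses of [13] imply $\beta=0$.

The constants do not change when a continuous potential $h(z,t)\to0$ is added to the cost. We prove that for a dense set of such potentials both bounds are equalities. This requires a closure hypothesis and, for $\alpha$, a non-concentration hypothesis which is automatic for bounded control sets. We thus obtain necessary and sufficient conditions for existence under all vanishing potentials, with no turnpike property and no stationarity in time assumed.

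The constants are modelled on Mather's Peierls barrier [16], and perturbation by potentials follows Mañé [15]. The reachability condition is of the type used by Schochetman and Smith [18]. Good and minimal trajectories go back to [8] and [1], and we take limits of finite horizon solutions as in [12, 13].

Section 2 contains the existence theorem and Section 3 its converse. In Section 4 the conditions are expressed through the Aubry set of a Tonelli integrand. In Section 5 we show that, for bracket generating systems with volume preserving drift, the decay required in [13] is needed only to first order at the control $u=0$.

## 2. Periodic control systems with nondecaying costs

Let $X=R^n/\mathbf Z^n$, let $\Omega\subset R^m$ be nonempty and closed, and fix $x\in X$. Let $f$ and $f_0$ be continuous on $X\times\Omega\times[0,\infty)$, with values in $R^n$ and $R^1$ respectively.

A *process* on an interval is a pair $p=(z,u)$, where $z$ is locally absolutely continuous, $u$ is measurable,
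$$z'=f(z,u,t),\qquad u(t)\in\Omega\quad\text{a.e.},$$
and $f_0(z(t),u(t),t)$ is locally integrable. Put
$$p[t]=(z(t),t),\qquad J(p;s,r)=\int_s^r f_0(z(t),u(t),t)\,dt,\qquad J(p;T)=J(p;0,T).$$

For $\xi,\xi'\in X\times[0,\infty)$ let $U(\xi,\xi')$ be the infimum of the costs of processes from $\xi$ to $\xi'$, with $\inf\emptyset=\infty$. Set
$$W(\xi)=U((x,0),\xi),\qquad \sigma(T)=\inf_{y\in X}W(y,T).$$
A point $\xi$ is *reachable* if $W(\xi)<\infty$. A process is *feasible* if its points are reachable. It is *$\epsilon$-minimal* on $[s,r]$ if $J(p;s,r)\le U(p[s],p[r])+\epsilon$, and *minimal* if this holds with $\epsilon=0$. These properties pass to subintervals.

We use the following assumptions.

**(A1)** $f_0$ is bounded below, and is bounded on $X\times E\times[0,\infty)$ for every bounded $E\subset\Omega$.

**(A2)** There are $\tau>0$ and a bounded set $E\subset\Omega$ such that every reachable point $(y,t)$ can be steered to every reachable point $(y',t+\tau)$ by a control with values in $E$.

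**(A3)** For every integer $i\ge0$ the value $U((y,i),(y',i+1))$ is lower semicontinuous in $(y,y')$ and is attained when finite.

Let $\mathcal P$ be the set of processes on $[0,\infty)$ with $z(0)=x$. For $p\in\mathcal P$ define
$$d(p)=\sup_{q\in\mathcal P}\limsup_{T\to\infty}[J(p;T)-J(q;T)],\qquad \rho(p)=\limsup_{T\to\infty}[J(p;T)-\sigma(T)].$$
Then $0\le d(p)\le\rho(p)$. The process $p$ is *overtaking optimal* if $d(p)=0$, and *uniformly overtaking optimal* if $\rho(p)=0$. The latter is the conclusion of [13, Theorem 5.2].

For $t\ge S\ge\tau$ and feasible processes $p,q$ on $[t-S,t+S]$ put
$$B(q,p)=U(q[t-S],p[t+S])-J(q;t-S,t)-J(p;t,t+S).$$
For $\epsilon>0$, with suprema taken over such pairs, let
$$\beta(S,\epsilon)=\limsup_{t\to\infty}\ \sup\{B(q,p):\ p\text{ is }\epsilon\text{-minimal}\},$$
$$\alpha(S,\epsilon)=\limsup_{t\to\infty}\ \sup\{B(q,p):\ p,q\text{ are }\epsilon\text{-minimal},\ B(q,p)+B(p,q)\ge-\epsilon\}.$$
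Restricting $p,q$ to a shorter concentric interval does not decrease $B$. Hence both quantities are nonincreasing in $S$ and nondecreasing in $\epsilon$. Define
$$\alpha=\inf_{S,\epsilon}\alpha(S,\epsilon),\qquad \beta=\inf_{S,\epsilon}\beta(S,\epsilon).$$

Adding a constant to $f_0$ changes none of $d,\rho,\alpha,\beta$. In proofs we may therefore assume $f_0\ge0$. We then fix an upper bound $C\ge1$ for the costs of the transitions in (A2). We have
$$B(q,p)\le U(q[t],p[t+\tau])-J(p;t,t+\tau).\tag{2.1}$$
Together with the choice $q=p$, this gives $0\le\alpha\le\beta\le C$.

The following result extends [13, Theorem 5.2].

**Theorem 2.1.** *Assume (A1)–(A3).*

(1) *For every $\eta>0$ there is $p\in\mathcal P$ with $d(p)\le\alpha+\eta$ and $\rho(p)\le\beta+\eta$.*

(2) *If $\alpha=0$, there is an overtaking optimal $p^*\in\mathcal P$ with $\rho(p^*)\le\beta$. In particular, if $\beta=0$, then*
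$$\lim_{T\to\infty}[J(p^*;T)-\sigma(T)]=0.$$

*Remark 2.1.* Consider the setting of [13, Theorem 5.2]. Assumptions (2) and (4) there give (A1), and assumptions (1) and (5) give (A2) with $\tau=1$. The value in (A3) is $\inf_{k\in\mathbf Z^n}v_i(y,y'+k)$, in the notation of that paper. By [13, Lemma 5.1] it is locally a minimum over finitely many $k$, so (A3) holds. By assumptions (3)–(5), the right side of (2.1) is bounded above by a function of $t$ which tends to zero. Thus $\beta=0$.

The proof needs some notation and one lemma. Let $f_0\ge0$. Every process can be continued indefinitely with a fixed constant control, so $\sigma$ is nondecreasing and Lipschitz. By (A2), for $p\in\mathcal P$,
$$\sigma(T)\le W(p[T])\le\sigma(T-\tau)+C\le\sigma(T)+C,\qquad T\ge\tau.\tag{2.2}$$

Put $e(p,T)=J(p;T)-W(p[T])$. Since $W(p[r])\le W(p[s])+U(p[s],p[r])$, we have
$$0\le J(p;s,r)-U(p[s],p[r])\le e(p,r)-e(p,s).\tag{2.3}$$
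So $e(p,T)$ increases to a limit $e(p)\in[0,\infty]$. Call $p$ *good* if $e(p)<\infty$. By (2.2), $J(p;T)-\sigma(T)$ is bounded if $p$ is good and tends to infinity otherwise.

**Lemma 2.1.** *For every $\eta>0$ there are $S,\epsilon,T_0>0$ with the following property. If $t\ge T_0$, $p,q\in\mathcal P$, and the increments $\Delta_p,\Delta_q$ of $e(p,\cdot),e(q,\cdot)$ on $[t-S,t+S]$ are at most $\epsilon/2$, then*
$$W(p[t])\le W(q[t])+\alpha+\eta,\qquad W(p[t])\le\sigma(t)+\beta+\eta.$$

*Proof.* Choose $S$ and $\epsilon<\eta/2$ with $\alpha(S,\epsilon)<\alpha+\eta/2$ and $\beta(S,\epsilon)<\beta+\eta/2$. Write $s=t-S$ and $r=t+S$. For arbitrary $p,q\in\mathcal P$, the inequality $W(p[r])\le W(q[s])+U(q[s],p[r])$ can be rewritten as
$$W(p[t])-W(q[t])\le B(q,p)+[e(q,t)-e(q,s)]+[e(p,r)-e(p,t)].\tag{2.4}$$
Adding the same inequality with $p$ and $q$ interchanged gives
$$B(q,p)+B(p,q)\ge-\Delta_p-\Delta_q.$$
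By this and (2.3), a pair with $\Delta_p,\Delta_q\le\epsilon/2$ is allowed in the definition of $\alpha(S,\epsilon)$. So (2.4) gives the first assertion for large $t$.

For every $q\in\mathcal P$, (2.4) also gives $W(p[t])\le J(q;t)+B(q,p)+\Delta_p$. Bounding $B(q,p)$ by $\beta+\eta/2$ and taking the infimum over $q$ proves the second assertion. □

*Proof of Theorem 2.1.* For a good process the increments in Lemma 2.1 tend to zero. Competitors which are not good do not contribute to $d$. Hence
$$d(p)\le\alpha+e(p),\qquad\rho(p)\le\beta+e(p)\qquad\text{for every good }p.\tag{2.5}$$

By (A3) and the compactness of $X$, the value $W(y,N)$ is attained whenever it is finite and $N$ is an integer. Choose $p^N\in\mathcal P$ with $e(p^N,N)=0$. Along a subsequence, $p^N[i]$ converges for every integer $i\ge0$. Joining consecutive limits by minimal processes and using (A3) and (2.2), we obtain $p^*\in\mathcal P$ such that, along this subsequence,
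$$J(p^*;i)\le\liminf_N W(p^N[i])\le\sigma(i)+C\quad\text{for all integers }i\ge\tau.\tag{2.6}$$
Thus $p^*$ is good.

Replace $p^*$ on $[0,N]$ by a minimal process with the same endpoints. The resulting process $p$ has $e(p)=e(p^*)-e(p^*,N)$, which is small for large $N$. Assertion (1) follows from (2.5).

Finally, apply Lemma 2.1 to $p^N$ and $p^*$ at a large integer $i$, with $N\ge i+S$. Together with (2.6) it gives $J(p^*;i)\le W(p^*[i])+\alpha+\eta$. Hence $e(p^*)\le\alpha$. If $\alpha=0$, assertion (2) follows from (2.5). □

## 3. Perturbations which vanish at infinity

Let $\mathcal H$ be the Banach space of continuous functions $h$ on $X\times[0,\infty)$ such that $\max_z|h(z,t)|\to0$ as $t\to\infty$, with the supremum norm. A superscript $h$ refers to the integrand $f_0(z,u,t)+h(z,t)$.

On $[t-S,t+S]$, adding $h\in\mathcal H$ changes all costs by amounts which tend to zero uniformly as $t\to\infty$. Therefore $\alpha^h(S,\epsilon)\le\alpha(S,2\epsilon)$. The same holds with the two integrands interchanged, and for $\beta$. Thus
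$$\alpha^h=\alpha,\qquad\beta^h=\beta.\tag{3.1}$$

We introduce two further assumptions.

**(A4)** Every sequence of processes on a compact interval with bounded costs has a subsequence $p_k$ whose trajectories converge uniformly to the trajectory of a process $p$, with $J(p;a,b)\le\liminf_k J(p_k;a,b)$ for all subintervals $[a,b]$.

**(A5)** $J(q;t,t+\eta)\to0$ as $\eta\downarrow0$, uniformly over $t\ge0$ and minimal processes $q$ on $[t,t+1]$.

Assumption (A4) implies (A3). It is the usual closure property behind finite horizon existence theorems [4]. For example, it holds if $\Omega$ is compact and the sets
$$\{(f(z,u,t),v):\ u\in\Omega,\ v\ge f_0(z,u,t)\}$$
are convex. Assumption (A5) follows from (A1) if $\Omega$ is bounded.

Our main result shows that the bounds in Theorem 2.1 are exact.

**Theorem 3.1.** *Assume (A1), (A2) and (A4).*

(1) *We have $\inf_{\mathcal P}\rho^h\le\beta$ for every $h\in\mathcal H$, with equality on a dense $G_\delta$ subset of $\mathcal H$. A uniformly overtaking optimal process exists for every integrand $f_0+h$, $h\in\mathcal H$, if and only if $\beta=0$.*

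(2) *Assume also (A5). We have $\inf_{\mathcal P}d^h\le\alpha$ for every $h\in\mathcal H$, with equality on a dense subset of $\mathcal H$. An overtaking optimal process exists for every integrand $f_0+h$, $h\in\mathcal H$, if and only if $\alpha=0$.*

The perturbation is built in three stages. The first creates detours which are temporarily cheaper than given nearly minimal arcs. The second joins these arcs into one good process. The third forces every good process to approach this one at the relevant times. In the lemmas we assume (A1), (A2), (A4) and $f_0\ge0$.

We first record three consequences of (A4).

(a) By Fatou's lemma, (A4) also holds for $f_0+g$ if $g(z,t)$ is bounded and lower semicontinuous. In particular, finite values of $U^g$ are attained.

(b) If such functions $g_j$ increase pointwise to a bounded function $g$, then $W^{g_j}(\xi)\to W^g(\xi)$ for every reachable $\xi$. Indeed, a limit of minimizers has $(f_0+g_i)$-cost at most $\lim_jW^{g_j}(\xi)$ for each $i$, and we let $i\to\infty$.

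(c) $W$ is lower semicontinuous on $X\times(0,\infty)$. Let $\xi_j\to(y,t)$ and let $W(\xi_j)$ have a finite limit. Continue minimizers for $W(\xi_j)$ up to time $t+1$ with a fixed constant control. A limit $p$ satisfies $p[t]=(y,t)$ and $J(p;\theta)\le\lim_jW(\xi_j)$ for every $\theta<t$. Now let $\theta\uparrow t$.

**Lemma 3.1.** *Let $p,q$ be feasible on $[s,r]$, where $r-s\ge2\tau$, and let $p$ be $1$-minimal. Then $J(p;s,r)\le J(q;s,r)+3C$.*

*Proof.* Compare $p$ with a process which goes from $p[s]$ to $q[s+\tau]$ by (A2), follows $q$ until $r-\tau$, and goes to $p[r]$ by (A2). □

**Lemma 3.2.** *Let $\delta\in(0,1)$ and $\ell_0,T_0>0$. Put $\gamma=\alpha$ (case I) or $\gamma=\beta$ (case II). There exist*

- *times $T_0<s<a<t<t+1<b<r$ with $a-s=r-b\ge\ell_0$;*
- *a function $h\in\mathcal H$ with $\|h\|\le\delta$ which vanishes at times outside $[a,b]$;*
- *a feasible process $p$ on $[s,r]$ which is $\delta$-minimal for $f_0+h$;*
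- *a process $q$ from $p[a]$ to $p[b]$ which is minimal for $f_0$ on $[t,t+1]$,*

*such that*
$$J^h(q;a,t)\le J^h(p;a,t)-\gamma+\delta\tag{3.2}$$
*and, in case I,*
$$J^h(q;a,b)\le J^h(p;a,b)+\delta.\tag{3.3}$$

*Proof.* Put $\epsilon=\delta/5$. Choose $\ell\ge\max\{\ell_0,\tau,10C/\delta\}$ and an integer $N>10C/\epsilon$, and let $S=2((N+1)\ell+2\tau+2)$.

There are $t>T_0+S$ and a pair $(w,p)$ on $[t-S,t+S]$, allowed in the definition of $\alpha(S,\epsilon)$ in case I and of $\beta(S,\epsilon)$ in case II, such that
$$\lambda:=B(w,p)>\gamma-\epsilon.$$
We may assume that $w$ is minimal on each half of the interval. Indeed, replacing the halves by minimal processes preserves $\epsilon$-minimality and decreases neither $B(w,p)$ nor $B(p,w)$. By (2.1), $|\lambda|\le C$.

Using oriented integrals, define the nondecreasing functions
$$\phi(\theta)=J(p;t,\theta),\qquad\psi(\theta)=J(w;t,\theta)-\lambda.$$
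For $\theta\le\theta'$ in $[t-S,t+S]$ put
$$P(\theta,\theta')=U(p[\theta],w[\theta'])+\phi(\theta)-\psi(\theta'),$$
$$Q(\theta,\theta')=U(w[\theta],p[\theta'])+\psi(\theta)-\phi(\theta').$$
Neither function increases when $[\theta,\theta']$ is enlarged. On the whole interval $Q=0$ and $P=B(p,w)+B(w,p)$. Hence
$$Q\ge0,\qquad\text{and in case I also }P\ge-\epsilon.\tag{3.4}$$
If $|\theta-t|\ge2\tau$, then $|\phi(\theta)-\psi(\theta)|\le4C$ by Lemma 3.1. So $P(\theta,\theta+\tau)$ and $Q(\theta,\theta+\tau)$ are at most $5C$.

Let $t_\pm=t\pm S/2$. For $1\le j\le N+1$ set
$$c_j=\max\{0,P(t_--j\ell,t_-+j\ell)\},\qquad c_j'=Q(t_+-j\ell,t_++j\ell).$$
Both sequences are nonincreasing and lie in $[0,5C]$. Thus for some $j\le N$ both $c_j-c_{j+1}$ and $c'_j-c'_{j+1}$ are at most $\epsilon$. For this $j$ define
$$a=t_--j\ell,\quad a'=t_-+j\ell,\quad b'=t_+-j\ell,\quad b=t_++j\ell,\quad s=a-\ell,\quad r=b+\ell.$$
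Put $c=c_{j+1}$. Put $c'=c'_{j+1}$ in case I and $c'=0$ in case II. The interval $I=[a',a'+\ell]$ lies before $t$, and $I'=[b'-\ell,b']$ lies after $t+1$. Let $\Gamma=w[I]$ and $\Gamma'=w[I']$.

For a process $\pi$ from $p[s]$ to $p[r]$ write $D(\pi)=J(\pi;s,r)-J(p;s,r)$. Let $1_G(\pi)$ be $1$ if the graph of $\pi$ meets the set $G$, and $0$ otherwise. We claim that
$$D(\pi)\ge c\,1_\Gamma(\pi)+c'\,1_{\Gamma'}(\pi)-2\epsilon.\tag{3.5}$$
We always have $D(\pi)\ge-\epsilon$. If $\pi$ meets $\Gamma$ at time $\theta$, then also
$$D(\pi)\ge P(s,\theta)+Q(\theta,r)\ge P(s,a'+\ell),$$
so $D(\pi)\ge c-\epsilon$. This settles case II. In case I, if $\pi$ meets $\Gamma'$ at time $\theta'$, then (3.4) gives
$$D(\pi)\ge P(s,\theta')+Q(\theta',r)\ge c'-\epsilon.$$
If $\pi$ meets both sets, the $\epsilon$-minimality of $w$ gives
$$D(\pi)\ge P(s,\theta)-\epsilon+Q(\theta',r)\ge c+c'-2\epsilon.$$
This proves (3.5).

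There are open neighborhoods $O,O'$ of $\Gamma,\Gamma'$ such that, for all $\pi$,
$$D(\pi)\ge c\,1_O(\pi)+c'\,1_{O'}(\pi)-3\epsilon.\tag{3.6}$$
Otherwise take processes violating (3.6) for shrinking neighborhoods. Their costs are bounded, and we may assume that both indicators are constant along the sequence. A limit given by (A4) then violates (3.5).

Choose a continuous $\chi$ with values in $[0,1]$, equal to $1$ on $\Gamma$ and to $0$ outside $O$. Choose a continuous function $\kappa$ of time, supported in $I$, with $0\le\kappa\le2/\ell$ and $\int\kappa=1$. Choose $\chi',\kappa'$ likewise for $\Gamma',O',I'$, and put
$$h=-c\kappa\chi-c'\kappa'\chi'.$$
Then $-\delta\le h\le0$. By (3.6), $J^h(\pi;s,r)\ge J(p;s,r)-3\epsilon$ for all $\pi$. Hence $p$ is $3\epsilon$-minimal for $f_0+h$. Taking $\pi=p$ shows that the integral of $|h|$ along $p$ is at most $3\epsilon$.

Let $q$ go from $p[a]$ to $w[a']$ by an $f_0$-minimal process, follow $w$ until $b'$, and go to $p[b]$ by an $f_0$-minimal process. Then
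$$J^h(q;a,t)=J(p;a,t)-\lambda+P(a,a')-c\le J(p;a,t)-\gamma+2\epsilon.$$
In case I, moreover,
$$J^h(q;a,b)=J(p;a,b)+P(a,a')+Q(b',b)-c-c'\le J(p;a,b)+2\epsilon.$$
Since $5\epsilon=\delta$, these imply (3.2) and (3.3). □

**Lemma 3.3.** *Let $0<s_k<a_k<b_k<r_k<s_{k+1}$ and $\ell_k=a_k-s_k=r_k-b_k\to\infty$. Let $p_k$ be feasible and $2^{-k}$-minimal on $[s_k,r_k]$, and let $\delta>0$. There are $h\in\mathcal H$ and $p^*\in\mathcal P$ such that $0\le h\le\delta$, $h$ vanishes at times in $\bigcup_k[a_k,b_k]$, $p^*$ is good for $f_0+h$, and $p^*=p_k$ on $[a_k,b_k]$ for all large $k$.*

*Proof.* After discarding finitely many intervals and renumbering, we may assume that $\ell_k>2\tau$ and $\delta_k:=6C/(\ell_k-2\tau)\le\delta$. Let $g_k$ equal $\delta_k$ on the open set
$$\{(y,\theta):\ \theta\in(s_k,a_k)\cup(b_k,r_k),\ (y,\theta)\ne p_k[\theta]\}$$
and zero elsewhere. Put $g=\sum_k g_k$.

Define $p^*$ to be $p_k$ on $[a_k,b_k]$. On $[0,a_1]$ and on each $[b_k,a_{k+1}]$ let it be a connecting process which is minimal for $f_0+g$. These exist by (A2) and (a). Put $\mu_k=J^g(p^*;a_k)$.

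We construct continuous functions $0\le h_k\le g_k$ such that $G_k=\sum_{j<k}h_j+\sum_{j\ge k}g_j$ satisfies
$$W^{G_k}(p^*[a_k])\ge\mu_k-2\sum_{j<k}2^{-j}.\tag{3.7}$$
This holds for $k=1$. Assume it for $k$, and let $\pi$ be minimal for $f_0+G_k$ from $(x,0)$ to $p^*[a_{k+1}]$.

The process $\pi$ meets $p_k$ during $(s_k,a_k)$. Otherwise its cost on that interval would be $J(\pi;s_k,a_k)+\delta_k\ell_k$. By Lemma 3.1, joining $p_k$, following it and returning to $\pi$ would cost at most
$$J(p_k;s_k,a_k)+2C+2\tau\delta_k\le J(\pi;s_k,a_k)+5C+2\tau\delta_k,$$
which is smaller. For the same reason $\pi$ meets $p_k$ during $(b_k,r_k)$.

Replace $\pi$ by $p_k$ between two such meetings. This raises its cost by at most $2^{-k}$, because $g_k\ge0$ vanishes along $p_k$. The new process agrees with $p^*$ on $[a_k,b_k]$, and $G_k=g$ after time $s_k$. Hence
$$W^{G_k}(p^*[a_{k+1}])+2^{-k}\ge W^{G_k}(p^*[a_k])+\mu_{k+1}-\mu_k.$$
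The function $g_k$ is an increasing limit of nonnegative continuous functions. By (b) we can replace it by one of them, $h_k$, lowering the left side by at most $2^{-k}$. This gives (3.7) for $k+1$.

Put $h=\sum_k h_k\in\mathcal H$. Then $h\le g$, and $h=G_k$ up to time $s_k$. By (3.7) and (A2),
$$\mu_k-2\le\sigma^h(s_k)+C+\tau\delta+J(p_k;s_k,a_k).$$
By Lemma 3.1,
$$\mu_k\ge J^h(p^*;s_k)+J(p_k;s_k,a_k)-3C.$$
Thus $e^h(p^*,s_k)\le J^h(p^*;s_k)-\sigma^h(s_k)\le4C+2+\tau\delta$, so $p^*$ is good for $f_0+h$. □

**Lemma 3.4.** *Let $p^*$ be good, $\delta\in(0,1)$, $t_1>0$ and $t_{k+1}>t_k+1$. Put $\eta_k=k^{-1/2}$ and $I_k=[t_k,t_k+\eta_k]$. There is $h\in\mathcal H$ with the following properties.*

(1) *$0\le h\le\delta\eta_k$ on $X\times I_k$, and $h$ vanishes at all other times and along $p^*$.*

(2) *$p^*$ is good for $f_0+h$.*

(3) *If $p$ is good for $f_0+h$, then for infinitely many odd $k$ and infinitely many even $k$,*
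$$J^h(p;t_k+\eta_k)\ge J^h(p^*;t_k)-e^h(p^*)-2\eta_k.\tag{3.8}$$

*Proof.* We define $h=\sum_k h_k$ inductively. Given $\bar h_k=\sum_{j<k}h_j$, put
$$\lambda_k=\inf_{\theta\in I_k}W^{\bar h_k}(p^*[\theta]),\qquad O_k=\{\xi\in X\times(0,\infty):\ W^{\bar h_k}(\xi)>\lambda_k-\eta_k\}.$$
By (c), $O_k$ is an open neighborhood of $p^*[I_k]$. Choose a continuous $\chi_k$ with values in $[0,1]$, equal to $0$ on $p^*[I_k]$ and to $1$ outside $O_k$. Let $\kappa_k$ be the tent function of height $\delta\eta_k$ on $I_k$, and put $h_k=\kappa_k\chi_k$. This gives (1). Property (2) follows because $\sigma^h\ge\sigma$ and $J^h(p^*;T)=J(p^*;T)$.

If $p$ is good for $f_0+h$, then
$$J^h(p;T)\le J(p^*;T)+O(1)\le J(p;T)+O(1).$$
So $h$ is integrable along $p$. Each $k$ for which $p[I_k]$ misses $O_k$ contributes $\delta/(2k)$ to this integral. Hence $p[I_k]$ meets $O_k$ for infinitely many $k$ of each parity. For these $k$ we have $J^h(p;t_k+\eta_k)\ge\lambda_k-\eta_k$.

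Finally, for $\theta\in I_k$,
$$W^{\bar h_k}(p^*[\theta])\ge W^h(p^*[\theta])-\eta_k\ge J^h(p^*;t_k)-e^h(p^*)-\eta_k.$$
This lower bound for $\lambda_k$ gives (3.8). □

*Proof of Theorem 3.1.* The upper bounds, and existence when the relevant constant is zero, follow from Theorem 2.1, (a) and (3.1). It remains to prove the statements about equality, which also give necessity.

Let $h_0\in\mathcal H$ vanish for large times; such functions are dense. Let $\delta\in(0,1)$. By adding a constant we may assume $f_0\ge1+\|h_0\|$.

Apply Lemma 3.2 for $k=1,2,\dots$, with accuracy $\delta2^{-k}$ and $\ell_0=k$, on successive disjoint intervals beyond the support of $h_0$. Use case I for odd $k$ and case II for even $k$, and give the resulting times and processes the index $k$. Let $h_1$ be the sum of the resulting perturbations.

Apply Lemma 3.3 to $f_0+h_0+h_1$ to obtain $h_2$ and $p^*$. Then apply Lemma 3.4 to $f_0+h_0+h_1+h_2$ to obtain $h_3$. The function $h=h_0+h_1+h_2+h_3$ lies in $\mathcal H$, and $\|h-h_0\|\le3\delta$.

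On $[a_k,b_k]$ we have $h_0=h_2=0$. There $h_3$ vanishes before $t_k$, and its integral along any process is at most $1/k$. So for large $k$
$$J^h(q_k;a_k,t_k)\le J^h(p^*;a_k,t_k)-\gamma_k+2^{-k},\tag{3.9}$$
where $\gamma_k=\alpha$ for odd $k$ and $\gamma_k=\beta$ for even $k$. For large odd $k$ we also have
$$J^h(q_k;a_k,b_k)\le J^h(p^*;a_k,b_k)+2/k.\tag{3.10}$$

Let $p\in\mathcal P$. If $p$ is not good for $f_0+h$, comparison with $p^*$ gives $d^h(p)=\rho^h(p)=\infty$. Assume therefore that $p$ is good.

For large even $k$, reach $p^*[a_k]$ at minimal cost and then follow $q_k$. By (3.9) and the Lipschitz continuity of $\sigma^h$,
$$\sigma^h(t_k+\eta_k)\le J^h(p^*;t_k)-e^h(p^*)-\beta+o(1).$$
Together with (3.8), this gives $\rho^h(p)\ge\beta$.

Now assume (A5) and fix $\eta>0$. Choose $N$ with $e^h(p^*,N)>e^h(p^*)-\eta$. Choose an infinite set $K$ of odd indices satisfying (3.8)–(3.10) and $a_k>N$, so sparse that $\sum_{k\in K}2/k<\eta$. Let $q$ reach $p^*[N]$ at minimal cost and then follow $p^*$, except that it follows $q_k$ on $[a_k,b_k]$ for $k\in K$.

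By (A5), $J^h(q_k;t_k,t_k+\eta_k)\to0$. Hence, for $k\in K$,
$$J^h(q;t_k+\eta_k)\le J^h(p^*;t_k)-e^h(p^*)-\alpha+2\eta+o(1).$$
By (3.8), $d^h(p)\ge\alpha-2\eta$. Since $\eta$ is arbitrary, $d^h(p)\ge\alpha$. Both density assertions are proved.

Finally, $\{h:\inf_{\mathcal P}\rho^h<\beta\}$ is the union, over natural $N$ and rational $\gamma<\beta$, of the sets
$$\{h:\ \text{some }p\in\mathcal P\text{ satisfies }J^h(p;T)\le\sigma^h(T)+\gamma\text{ for all }T\ge N\}.$$
Each of these is closed. Indeed, $J^h(p;T)$ and $\sigma^h(T)$ are $T$-Lipschitz in $h$, and (A4) on unit intervals with a diagonal argument supplies a limiting process. So the equality set in (1) is a $G_\delta$. □

## 4. Variational problems with Tonelli integrands

Let $\Omega=R^n$, $f=u$ and $f_0=L(z,u)$, where $L$ is smooth, $L_{uu}$ is positive definite, and $L$ is superlinear in $u$. Assumptions (A1) and (A2) are immediate, and (A4) is Tonelli's theorem. Assumption (A5) follows from the uniform bound on the velocities of minimizers on unit intervals [5].

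Write $U_S(y,y')=U((y,0),(y',S))$. By Fathi's convergence theorem [7], after a suitable constant is added to $L$, the functions $U_S$ converge uniformly as $S\to\infty$ to a continuous function $H$, the Peierls barrier. We also use the following standard facts [5]. The function $H$ satisfies the triangle inequality, the Aubry set $\mathcal A=\{y:H(y,y)=0\}$ is nonempty, and
$$H(y,y')=\min_{a\in\mathcal A}[H(y,a)+H(a,y')].\tag{4.1}$$

For $L=\frac12|u|^2+V(z)$ with $\min V=0$, one has $\mathcal A=\{V=0\}$. Moreover, if one of $y,y'$ lies in $\mathcal A$, then $H(y,y')$ equals the Jacobi pseudodistance
$$D_V(y,y')=\inf\int\sqrt{2V(z)}\,|dz|,$$
where the infimum is over curves from $y$ to $y'$ and $|\cdot|$ is the Euclidean norm.

**Theorem 4.1.** *Let $L$ be as above and let $x\in X$.*

(1) *An overtaking optimal process exists for every integrand $L+h$, $h\in\mathcal H$, if and only if $H=0$ on $\mathcal A\times\mathcal A$.*

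(2) *In that case $\beta=-\min_yH(o,y)$ for any $o\in\mathcal A$.*

(3) *If $L=\frac12|u|^2+V(z)$ and $\min V=0$, then both $\alpha$ and $\beta$ equal the $D_V$-diameter of $\{V=0\}$.*

*Proof.* The problem is autonomous and all points with positive time are reachable, so we may center the intervals at $0$. Put $\kappa_S=\sup_{S'\ge S}\|U_{S'}-H\|$. For $q=(w,w')$ and $p=(z,z')$ on $[-S,S]$,
$$B(q,p)\le H(w(-S),z(S))-H(w(-S),w(0))-H(z(0),z(S))+3\kappa_S.\tag{4.2}$$

For $a\in\mathcal A$, let $p_a$ pass through $a$ at times $-S,0,S$ and be minimal on each half. It is $3\kappa_S$-minimal, and $B(p_a,p_{a'})\ge H(a,a')-3\kappa_S$. Also $H(a,a')+H(a',a)\ge0$. So for each $\epsilon$ this pair is allowed in the definition of $\alpha(S,\epsilon)$ when $S$ is large. By monotonicity in $S$,
$$\alpha\ge\max_{\mathcal A\times\mathcal A}H.\tag{4.3}$$
Thus $\alpha=0$ implies $H\le0$, and hence $H=0$, on $\mathcal A\times\mathcal A$.

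Conversely, assume that $H=0$ there, and fix $o\in\mathcal A$. By (4.1) and the triangle inequality, $H(y,y')=H(y,o)+H(o,y')$. Then (4.2) becomes
$$B(q,p)\le-H(o,w(0))-H(z(0),o)+3\kappa_S.$$
If $p$ is $\epsilon$-minimal, then
$$U_S(z(-S),z(0))+U_S(z(0),z(S))\le U_{2S}(z(-S),z(S))+\epsilon,$$
so $0\le H(z(0),z(0))\le\epsilon+3\kappa_S$. Hence $z(0)$ approaches $\mathcal A$, uniformly in $p$, as $\epsilon\to0$ and $S\to\infty$. The same holds for $w(0)$ if $q$ is $\epsilon$-minimal. It follows that $\alpha=0$ and $\beta\le-\min_yH(o,y)$.

For the reverse inequality take $p=p_o$, and let $q$ be minimal on $[-S,0]$ from $o$ to a minimum point of $H(o,\cdot)$. Together with Theorem 3.1, this proves (1) and (2).

In case (3), let $\Delta$ be the diameter. By (4.1), the two subtracted terms in (4.2) are at least $D_V(w(-S),\mathcal A)$ and $D_V(\mathcal A,z(S))$. The first term is at most the sum of these two distances and $\Delta$. Hence $\beta\le\Delta$, while (4.3) gives $\alpha\ge\Delta$. □

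*Example 4.1.* Let $n=1$. For $V=1-\cos2\pi z$, every integrand $\frac12u^2+V+h$ with $h\in\mathcal H$ has a uniformly overtaking optimal process, however slowly $h$ decays. For $V=1-\cos4\pi z$ we have $\alpha=\beta=2/\pi$. So for a dense set of $h$, every process has $d^h\ge2/\pi$.

## 5. Periodic control systems with volume preserving drift

Consider the system
$$z'=Y_0(z)+\sum_{i=1}^mu_iY_i(z),\tag{5.1}$$
where the $Y_i$ are smooth vector fields on $X$ and $\Omega$ contains a ball $\{|u|\le r_0\}$ with $r_0>0$. We impose three conditions.

**(B1)** $\operatorname{div}(\nu Y_0)=0$ for some smooth positive function $\nu$ with $\int_X\nu=1$.

**(B2)** The Lie algebra generated by $\partial_t+Y_0,Y_1,\dots,Y_m$ has rank $n+1$ everywhere on $X\times R^1$.

**(B3)** There are a function $\varphi(t)\ge0$ tending to zero as $t\to\infty$, and a continuous function $\omega\ge0$ on $[0,r_0]$ with $\omega(r)=o(r)$ as $r\to0$, such that
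$$f_0(z,u,t)\ge-\varphi(t)\quad(u\in\Omega),\qquad f_0(z,u,t)\le\omega(|u|)+\varphi(t)\quad(|u|\le r_0).$$

The next theorem gives the conclusion of [13, Theorem 5.2] without assuming unit time controllability or decay at any nonzero control.

**Theorem 5.1.** *Let the system (5.1) and the integrand $f_0$ satisfy (A1), (A3) and (B1)–(B3). Then for every $x\in X$ assumption (A2) holds, $\beta=0$, and there is a uniformly overtaking optimal process.*

Controllability of conservative systems goes back to Lobry [14]; see also [9], and [11] for small controls. We need in addition that the transfer can be made with small total energy at a prescribed time. This is a nonlinear analogue of the property studied for linear systems in [17].

Below, controls are piecewise constant with $|u|\le r_0$, and the *energy* of a control is $\int\omega(|u|)\,dt$.

**Lemma 5.1.** *For every $\eta>0$ and all sufficiently large $T$, every point of $X$ can be steered to every point of $X$ in time exactly $T$ with energy less than $3\eta$.*

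*Proof.* Put $Z_u=\partial_t+Y_0+\sum_i u_iY_i$ for $|u|\le r_0$. By (B2) this family is bracket generating. Choose $\theta_0>0$ with $\theta_0\max\omega<\eta/2$.

We use Krener's theorem [10] in its standard full rank form. For every $\xi\in X\times R^1$ there are members $Z^1,\dots,Z^{n+1}$ of the family such that the map
$$(\theta_1,\dots,\theta_{n+1})\mapsto e^{\theta_{n+1}Z^{n+1}}\cdots e^{\theta_1Z^1}\xi$$
has rank $n+1$ at some point with all $\theta_i>0$ and $\sum_i\theta_i<\theta_0$. By the inverse and implicit function theorems:

(i) the set reached from $\xi$ in time less than $\theta_0$ has interior points;

(ii) some single point is reached in time less than $\theta_0$ from every point of a neighborhood of $\xi$.

Both statements also hold with time reversed.

We claim that, for every $\xi$ and every nonempty open set $O\subset X\times R^1$, the time translate $O+T$ can be reached from $\xi$ with energy less than $\eta$ for all large $T$.

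Let $\mathcal E(\zeta)\in[0,\infty]$ be the infimum of the energies needed to reach $\zeta$ from $\xi$. The sets $\{\mathcal E<c\}$ are $\sigma$-compact, since endpoint and energy depend continuously on the finitely many parameters of a control. So $\psi=\max\{\eta-\mathcal E,0\}$ is a bounded Borel function. Appending a constant control gives
$$\psi\circ e^{\theta Z_u}\ge\psi-\theta\,\omega(|u|),\qquad\theta\ge0.\tag{5.2}$$
Hence $Z_u\psi\ge-\omega(|u|)$ in the sense of distributions.

By (B1) and (5.2) with $u=0$, the function $t\mapsto\int_X\psi(y,t)\nu(y)\,dy$ is nondecreasing. Its limit $M$ is positive by (i).

Suppose the claim fails. Then $\psi=0$ on $O+T_k$ for some $T_k\to\infty$. A subsequence of $\psi(y,t+T_k)$ converges weak-star in $L^\infty(X\times R^1)$ to a function $\bar\psi$. It vanishes almost everywhere on $O$ and satisfies
$$Z_u\bar\psi\ge-\omega(|u|),\qquad\int_X\bar\psi(y,t)\nu(y)\,dy=M\quad\text{for a.e. }t.$$
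In particular, $Z_0\bar\psi$ is a nonnegative measure. For a smooth compactly supported function $\chi(t)$, (B1) gives
$$\langle Z_0\bar\psi,\chi\nu\rangle=-M\int\chi'(t)\,dt=0.$$
Therefore $Z_0\bar\psi=0$.

Taking $u=\pm re_i$ now gives $\pm Y_i\bar\psi\ge-\omega(r)/r$. Letting $r\to0$, we get $Y_i\bar\psi=0$ for $i=1,\dots,m$. Thus every field in the Lie algebra of (B2) annihilates $\bar\psi$. So all its first derivatives vanish, and $\bar\psi=M>0$ almost everywhere. This contradiction proves the claim.

By (ii) and compactness, there are finitely many points $\xi_i$ such that each point of $X\times\{0\}$ reaches one of them in time less than $\theta_0$. Likewise there are finitely many points $\xi'_j$ such that each point of $X\times\{0\}$ is reached from one of them in time less than $\theta_0$. By (i) with time reversed, $\xi_j'$ is reached in time less than $\theta_0$ from every point of a nonempty open set $O_j$.

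Apply the claim to the finitely many pairs $(\xi_i,O_j)$. The system is autonomous, so for all large $T$ and all $y,y'\in X$ we obtain a path
$$(y,0)\to\xi_i\to O_j+T\to\xi_j'+T\to(y',T)$$
with energy less than $\eta+3\eta/2$. □

*Proof of Theorem 5.1.* Lemma 5.1 gives (A2). Fix $\eta>0$, and choose $S\ge\tau$ so that the lemma applies with $T=2S$. By (B3), all feasible processes $p,q$ on $[t-S,t+S]$ satisfy
$$B(q,p)\le3\eta+4S\sup_{\theta\ge t-S}\varphi(\theta).$$
Hence $\beta\le3\eta$. So $\beta=0$, and Theorem 2.1 applies. □

*Example 5.1.* Let $z_1'=u$, $z_2'=\sin2\pi z_1$ and $\Omega=R^1$, and let $f_0=u^2+h(z,t)$ with any $h\in\mathcal H$. Conditions (A1) and (B1)–(B3) are checked directly, and (A4) follows from weak compactness in $L^2$. So a uniformly overtaking optimal process starts from every point, although the control cost is not discounted and $h$ need not be integrable in time.

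*Remark 5.1.* The condition $\omega(r)=o(r)$ cannot be weakened to $\omega(r)\le cr$, however small $c>0$ is. Take $z'=u$ on the circle, $\Omega=[-1,1]$ and $f_0=c|u|$. Assumptions (A1)–(A5) hold. The processes resting at $0$ and at $1/2$ are minimal, and $B=c/2$ in both directions. Hence $\alpha\ge c/2$. By Theorem 3.1, for a dense set of $h\in\mathcal H$ the integrand $c|u|+h$ has no overtaking optimal process.
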